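# The Scaling Law of Robust Classification with Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust accuracy improves very slowly with the amount of training data. Prach and Lampert traced this to useful features of small magnitude, and proved that robust learning can require exponentially many examples. Their construction scatters the classes over more isolated points than there are examples, which leaves open what happens when the classes have a simple shape.

We settle this for classes made of convex (log-concave) pieces. Suppose that the variance left after $s$ principal components decays like $s^{-\alpha}$. We prove that with $n$ examples, the minimax excess robust error at radius $\epsilon$, measured against the best classifier at radius $2\epsilon$, is
$$\Theta\big(\min\{1,\ \epsilon^{-2}(\ln n)^{-\alpha-2}\}\big).$$
For classes of arbitrary shape, the exponent $\alpha+2$ becomes $\alpha$. In both cases the bounds match up to constants that depend only on $\alpha$, in particular not on the input dimension. One learner attains both rates by training 1-Lipschitz classifiers on generated data. Our main tool is an anisotropic third-order estimate for optimal transport maps onto log-concave distributions.

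## 1. Introduction

Classifiers with robustness guarantees remain far less accurate than ordinary ones. Prach and Lampert [1] argue that the amount of data is the bottleneck. Their *No Free Robustness* theorem exhibits tasks on which a robust classifier exists and an accurate one is trivial to find, yet robust learning takes exponentially many examples. Their experiments add three observations:

- Certified accuracy improves on the scale of $\ln n$.
- Generated data continues this trend.
- Convolutional networks do about as well as fully connected ones.

They offer heuristics for the logarithmic scale and leave its cause open.

The theorem is far from these experiments. It labels the corners of a hypercube by independent coin flips, so no example says anything about any other. It could be that robust learning is hard only on such fragmented data. Indeed, for two Gaussian classes the price of robustness is polynomial [2, 3]. The theorem is also stated in terms of the input dimension, whereas the variance of images is spread very unevenly over their principal components.

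We determine the sample complexity as a function of the principal component spectrum, both for fragmented and for convex classes. We summarize the results as three insights.

**Insight 1: The logarithmic scale does not require fragmented data, but its exponent depends on the shape of the classes.** Let the residual variance decay like $s^{-\alpha}$. Robust learning at radius $\epsilon$ then takes $\exp(\Theta(\epsilon^{-2/(\alpha+2)}))$ examples for convex classes, and $\exp(\Theta(\epsilon^{-2/\alpha}))$ for arbitrary ones. At a given dataset size, convexity shrinks the smallest learnable radius by a factor of order $\ln n$. The lower bound holds even for two convex bodies that a linear classifier separates perfectly.

**Insight 2: Training on generated data attains the optimal rate.** Every log-concave distribution is close to a polynomial image of a Gaussian with few parameters. We train 1-Lipschitz classifiers on such generators, and use real data only to select a subspace and then one of the classifiers. The nearest neighbor rule behind the upper bound of [1] can need superpolynomially more data.

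**Insight 3: Knowing the pixel grid does not change the law.** Our learner is equivariant under all rotations of the input space. Our lower bound uses shift-invariant classes and applies to learners that know this.

The paper is theoretical. It concerns the number of examples, and our learner is not computationally efficient.

## 2. Background & notation

### 2.1. Robust and certified accuracy

A *problem* is a distribution $\mathcal D$ of pairs $(x,y)\in\mathbb R^d\times\{\pm1\}$, for any finite $d$. Vector norms are Euclidean, and $c,C$ denote positive absolute constants. The robust accuracy of a classifier $f$ is
$$\operatorname{RA}_\epsilon(f)=\mathcal D\{f(\tilde x)=y\ \text{ for all }\tilde x\text{ with }\|\tilde x-x\|\le\epsilon\}.$$
We write $\operatorname{RA}^*_\epsilon$ for its supremum over Borel classifiers.

A 1-Lipschitz score $g:\mathbb R^d\to\mathbb R$ has certified robust accuracy $\operatorname{CRA}_\epsilon(g)=\mathcal D\{yg(x)>\epsilon\}$, which is at most $\operatorname{RA}_\epsilon(\operatorname{sign}g)$. Conversely,
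$$\operatorname{RA}^*_r\le\sup_{g\ \text{1-Lipschitz}}\mathcal D\{yg(x)\ge r\}.\tag{1}$$
To see this, let $A$ be the set of points that $f$ labels $+1$ robustly at radius $r$. Points that $f$ labels $-1$ robustly are at distance at least $2r$ from $A$. So we can take $g(x)=\max\{r-\operatorname{dist}(x,A),-r\}$.

### 2.2. Spectrum and convex pieces

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\mathbb E[xx^\top]$, continued by zeros. The *residual variance* after $s$ principal components is $V_s=\sum_{i>s}\lambda_i$. A problem has *decay $\alpha$* if
$$V_s\le(s+1)^{-\alpha}\qquad\text{for all }s\ge0.$$
The learner does not know the principal directions.

A distribution is *log-concave* if it has a density $e^{-\Psi}$ on some affine subspace, with $\Psi$ convex and possibly infinite. Examples are Gaussians, point masses and uniform distributions on convex bodies. A problem has *$m$ convex pieces* if it is a mixture of at most $m$ distributions, each with a fixed label and a log-concave input. Pieces may overlap, and we assume no smoothness or curvature.

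## 3. Robust classification follows a logarithmic law

As in Theorem 2 of [1], the learner has to achieve half the radius of the classifier it competes with. The minimax excess robust error is
$$\mathcal E(n,\epsilon)=\inf_{\mathcal L}\ \sup_{\mathcal D}\ \Big(\operatorname{RA}^*_{2\epsilon}-\mathop{\mathbb E}_{S\sim\mathcal D^n}\operatorname{RA}_\epsilon(\mathcal L(S))\Big).$$
The infimum is over all learning algorithms, and the supremum is over all problems with decay $\alpha$, in all dimensions. We write $\mathcal E_m(n,\epsilon)$ when the supremum is restricted to problems with $m$ convex pieces.

**Theorem 1 (Scaling law).** *Let $\alpha>0$. For all $n\ge9$, $3\le m\le\sqrt n$ and $0<\epsilon\le1$,*
$$\mathcal E_m(n,\epsilon)\asymp\min\Big\{1,\frac1{\epsilon^2(\ln n)^{\alpha+2}}\Big\},\qquad \mathcal E(n,\epsilon)\asymp\min\Big\{1,\frac1{\epsilon^2(\ln n)^{\alpha}}\Big\},$$
*where the implied constants depend only on $\alpha$.*

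Setting the excess error to a fixed small constant and solving for $n$ gives the sample sizes in Insight 1. For example, eigenvalues of order $i^{-2}$ give $\exp(\Theta(\epsilon^{-2/3}))$ for convex classes and $\exp(\Theta(\epsilon^{-2}))$ in general. The difference grows as the spectrum flattens: for $\alpha\to0$ the general exponent $2/\alpha$ diverges, while the convex exponent stays below $1$.

We construct the hard problems in Section 4 and the learner in Section 5. Section 6 combines them into a proof of Theorem 1.

## 4. Convex classes still need exponential data

Suppose that each class is uniform on a convex body. If some classifier has $100\%$ robust accuracy at radius $\epsilon$, the bodies are $2\epsilon$ apart. A hyperplane then separates them with margin $\epsilon$, and learning is easy. One might expect the same when the best classifier reaches $99\%$. We show that this is false.

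For a square number $b$, we view $\mathbb R^b$ as the space of images on a $\sqrt b\times\sqrt b$ grid. A set is *shift-invariant* if all $b$ cyclic translations of the grid preserve it.

**Theorem 2 (No Free Robustness for convex classes).** *For every $n\ge2$ there is a square $b\le C\ln n$ such that the following holds for every $\delta>0$. There is a family $\mathcal F$ of problems with a prior on it. In each problem the label $y$ is uniform and the input is $(u,\delta y)$, where $u$ is uniform on a shift-invariant convex body $K_y$ in the unit ball of $\mathbb R^b$. Moreover:*

1. *Every problem in $\mathcal F$ has a classifier with robust accuracy at least $99\%$ at radius $2/b$.*
2. *A single linear classifier has $100\%$ accuracy on all problems in $\mathcal F$.*
3. *On average over the prior and over $n$ training examples, every learner has robust accuracy below $51\%$ at radius $\delta$.*

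The bodies are balls from which many random caps have been removed. The next lemma says that a training set reveals almost nothing about the caps, although they are deep enough to separate two independent bodies robustly. We prove it in Appendix A.

**Lemma 1.** *For every $\eta>0$ there is a constant $C_\eta$ such that for all sufficiently large $n$ there exist a square $b\le C_\eta\ln n$, a distribution $\nu$ on the unit ball $B\subset\mathbb R^b$, and a random shift-invariant convex body $K\subseteq B$ with the following properties.*

*(i) Given $K$, let $x_1,\dots,x_{n+1}$ be independent and uniform on $K$. Then the law of $x_{n+1}$ given only $x_1,\dots,x_n$ is within total variation distance $\eta$ of $\nu$.*

*(ii) If $x\sim\nu$ is independent of $K$, then $\mathbb P(\operatorname{dist}(x,K)\le4/b)\le\eta$.*

*Proof of Theorem 2.* A family that is hard for one sample size is hard for all smaller ones, so we may assume that $n$ is large.

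**Defining $\mathcal F$.** Let $K_+$ and $K_-$ be independent copies of the body in Lemma 1, with $\eta=10^{-6}$. Call the pair *good* if at most $1\%$ of the volume of $K_+$ lies within distance $4/b$ of $K_-$.

A uniform point of $K_+$ is independent of $K_-$, and by (i) its law is within $\eta$ of $\nu$. By (ii), it lies within $4/b$ of $K_-$ with probability at most $2\eta$. By Markov's inequality, the pair is good with probability at least $1-200\eta$. We let $\mathcal F$ consist of the problems given by good pairs. The prior is the law of $(K_+,K_-)$ conditioned on being good.

**Proof of statement 1.** Predict $-1$ exactly when $\operatorname{dist}(u,K_-)\le2/b$. At radius $2/b$, this is robustly correct on all of $K_-$, and on every point of $K_+$ farther than $4/b$ from $K_-$.

**Proof of statement 2.** Predict the sign of the last coordinate.

**Proof of statement 3.** We use the attack of [1], which sets the last coordinate to zero. First draw $(K_+,K_-)$ without conditioning. Give the learner $n$ points from each body, from which it can simulate a training set.

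By (i), given these points and either value of the test label, the attacked test input is within $\eta$ in total variation of $(u,0)$ with $u\sim\nu$. The learner is therefore correct with probability at most $\frac12+\eta$. After conditioning on a good pair, this is at most $(\frac12+\eta)/(1-200\eta)<0.51$. ∎

## 5. Generated data attains the law

### 5.1. Convex pieces have small generators

A generator should spend many parameters on directions of large variance and few on the others. We express this by giving the $i$-th latent variable a cost $w_i>0$. For a budget $k$, let $\mathcal P(w,k)$ be the space of maps $\mathbb R^q\to\mathbb R^q$ whose coordinates are linear combinations of the monomials $z^\beta$ with $\sum_iw_i\beta_i\le k$.

Let $Z$ be a standard Gaussian vector in $\mathbb R^q$. We equip $\mathcal P(w,k)$ with the norm $\|P\|^2=\mathbb E\|P(Z)\|^2$.

**Theorem 3 (Polynomial generators).** *Let $X$ be a log-concave random vector in $\mathbb R^q$. For all costs $w_1,\dots,w_q>0$ and every $k>0$, there are a map $P\in\mathcal P(w,k)$ with $\|P\|^2\le\mathbb E\|X\|^2$ and a coupling of $X$ and $Z$ such that*
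$$\mathbb E\|X-P(Z)\|^2\le\frac{49}{9k^2}\sum_{i=1}^qw_i^2\,\mathbb EX_i^2 .$$

**Proof Sketch.** Let $\nabla\phi$ be the optimal transport map onto $X$ from the Gaussian with variances $1/w_i$. We differentiate the Monge–Ampère equation twice and use log-concavity to bound the third derivatives of $\phi$ by weighted second derivatives. In the Hermite basis, the second derivatives are bounded in turn by the geometric mean of the first and third. This closes the estimate, and $P$ is a truncation of the Hermite series. The full proof is in Appendix B.

The factor $k^{-2}$ is the source of the two extra powers of $\ln n$ in Theorem 1. A Lipschitz bound on the transport map, which general log-concave targets do not have, would give only $k^{-1}$.

### 5.2. The learner

For $n\ge e^{32}$ we set
$$k=\Big\lfloor\frac{\ln n}{32}\Big\rfloor,\qquad w_i=\omega(i/k),\qquad \omega(t)=\begin{cases}\exp(1-t^{-1/2}),&t\le1,\\ 1+2\ln t,&t>1.\end{cases}\tag{2}$$
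The relevant summary of the spectrum is
$$U=\sum_iw_i^2\lambda_i,$$
a smoothed version of the residual variance $V_k$. The next theorem holds for every spectrum and every amount of slack $\tau$ in the radius.

**Theorem 4.** *For every $\epsilon\ge0$, $\tau>0$ and $n\ge e^{32}$ there is a rotation-equivariant learner with the following guarantee. Given $n$ examples from any problem with $\mathbb E\|x\|^2\le1$, it outputs a 1-Lipschitz score $g$ such that*
$$\operatorname{RA}^*_{\epsilon+\tau}-\mathbb E\operatorname{CRA}_\epsilon(g)\le C\,\frac U{\tau^2}+Cn^{-1/16}\sqrt{\ln(2+1/\tau)} .$$
*If the problem has at most $\sqrt n$ convex pieces, the same bound holds with $U/k^2$ in place of $U$.*

**Proof Sketch.** The learner projects all inputs onto the span of the first $\lfloor n^{1/8}\rfloor$ of them. It then lists a finite net of labeled mixtures of generators from $\mathcal P(w,k)$, and trains a 1-Lipschitz classifier on unlimited data from each. It returns the classifier that does best on the remaining real examples.

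By Theorem 3, one of the mixtures is close to the true problem, so its classifier is nearly optimal. The costs (2) ensure that a mixture has only $O(n^{3/4})$ parameters, so the selection generalizes. For arbitrary classes, constant generators replace those of Theorem 3. The full proof is in Appendix C.

### 5.3. Nearest neighbors do not attain it

The 1-nearest neighbor rule does not profit from convexity. Let $\epsilon\le1/8$, $b=\lfloor(8\epsilon)^{-2/\alpha}\rfloor$ and $r=b^{-\alpha/2}\ge8\epsilon$. Take two equally likely classes. The negative class is the origin, and the positive class is uniform on the ball of radius $r$ in $\mathbb R^b$. This problem has decay $\alpha$, and thresholding $\|x\|$ at $2\epsilon$ shows that $\operatorname{RA}^*_{2\epsilon}\ge1-2^{-b}$.

Once the origin is in the training set, a positive test point $x$ can be labeled correctly only if $\langle x,x_i\rangle\ge\|x_i\|^2/2$ for some positive example $x_i$. We have $\|x_i\|<r/2$ with probability $2^{-b}$. Otherwise the condition puts $x$ in a cap of measure at most $e^{-b/32}$. So the expected accuracy of the rule is at most
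$$\tfrac12+2^{-n}+n\big(2^{-b}+e^{-b/32}\big).$$
It needs $\exp(\Omega(\epsilon^{-2/\alpha}))$ examples, whereas $\exp(O(\epsilon^{-2/(\alpha+2)}))$ suffice for our learner.

## 6. Proof of Theorem 1

**Upper bounds.** For $n<e^{32}$ the claim follows from the trivial bound $1$ by adjusting constants. Otherwise we apply Theorem 4 with $\tau=\epsilon$.

Decay $\alpha$ gives $\lambda_i\le\frac2iV_{\lfloor i/2\rfloor}\le(2/i)^{1+\alpha}$. The function $\omega(t)^2t^{-1-\alpha}$ is bounded on $(0,1]$ and is $O(t^{-1-\alpha/2})$ on $[1,\infty)$. Hence
$$U\le2^{1+\alpha}k^{-\alpha}\cdot\frac1k\sum_{i\ge1}\omega(i/k)^2(i/k)^{-1-\alpha}=O(k^{-\alpha}),$$
with a constant depending on $\alpha$. For $\epsilon\le1$, the last term in Theorem 4 is $O(\epsilon^{-2}(\ln n)^{-\alpha-2})$. Both upper bounds follow.

**Lower bound for convex pieces.** Take the family of Theorem 2 with $\delta=1/b$. Multiply all inputs by $\epsilon b$ and add $6\epsilon$ to the last coordinate. Every resulting problem has $\operatorname{RA}^*_{2\epsilon}\ge0.99$, and no learner reaches $0.51$ at radius $\epsilon$ on average. The last coordinate is $5\epsilon$ or $7\epsilon$, and $\|x\|^2\le\Gamma:=\epsilon^2(b^2+49)$.

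We now dilute the problems. With probability
$$p=\min\{1,\ (b+1)^{-\alpha}/\Gamma\}$$
we draw from the original problem, and otherwise we output the origin with label $+1$. The result has three convex pieces. It has decay $\alpha$, because $V_s\le p\Gamma\le(s+1)^{-\alpha}$ for $s\le b$, and $V_s=0$ for $s>b$.

Thresholding the last coordinate at $2.5\epsilon$ separates the origin from the rest robustly at radius $2\epsilon$. So $\operatorname{RA}^*_{2\epsilon}\ge1-p+0.99p$. A diluted training set can be simulated from an undiluted one, so every learner averages at most $1-p+0.51p$. Therefore $\mathcal E_m(n,\epsilon)\ge0.48p$. Since $b\le C\ln n$, this is the claimed bound.

**Lower bound for arbitrary classes.** Here we apply the argument of [1] to well-separated points. Let $b=\lceil\log_2(100n)\rceil$. By comparing volumes, the ball of radius $8\epsilon$ in $\mathbb R^b$ contains $100n$ points with pairwise distances greater than $4\epsilon$. Label them by independent fair coins. Draw $u$ uniformly among them, and use the input $(u,6\epsilon+\epsilon y)$, where $y$ is the label of $u$.

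Then $\operatorname{RA}^*_{2\epsilon}=1$. The test point occurs in the training set with probability at most $1\%$. If it does not, setting its last coordinate to $6\epsilon$ leaves no information about its label. So no learner averages more than $0.505$. Diluting as above, now with $\Gamma=113\epsilon^2$, completes the proof. ∎

## 7. Related work

Our starting point is work on **robust generalization**. Schmidt et al. [2] proved a polynomial gap between robust and standard learning for Gaussian classes, and Dan et al. [3] found sharp rates for Gaussian models. The exponential gap, the small label coordinate and the attack that erases it are from [1]. For hypothesis classes of finite VC dimension, robustness was recently shown to have no additional statistical cost [4, 5]. Those results do not apply here, since we compete with all classifiers. Comparing with a larger radius is known as tolerant robust learning [6]. Lange et al. [7] learn robust classifiers efficiently when the input marginal is Gaussian. Our input distribution is unknown and is the main thing to be learned.

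The use of **generated data** for robust training was developed by Gowal et al. [8] and Sehwag et al. [9]. The latter show that robustness transfers between distributions that are close in a conditional Wasserstein distance. We use the same principle, and determine how much real data it requires.

In **nonparametric estimation**, rates that are powers of $\ln n$ are familiar in infinite dimension. Our rate for arbitrary classes is the counterpart of Lei's rate for empirical measures [10], and we include it mainly for comparison. Log-concave density estimation has rate about $n^{-2/(d+1)}$ in squared Hellinger distance [11]. Using it on the roughly $\epsilon^{-2/\alpha}$ principal components needed to preserve the margin would not improve on the law for arbitrary classes. Bizeul and Klartag [12] obtain logarithmic rates for the different problem of Lipschitz regression under a log-concave measure.

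Our lower bound uses **random convex bodies** of the kind studied by Nazarov [13]. Goyal and Rademacher [14] and Eldan [15] proved lower bounds for learning a convex body and for estimating its volume. Deleting parts of a ball by a Poisson process, so that samples are nearly independent, is Eldan's construction. We condition it on the sample, which lets us work with $n=e^{\Theta(b)}$, and we bound the resulting margin.

Finally, Theorem 3 builds on the **regularity of optimal transport**. Kolesnikov [16] obtained integrated third-derivative estimates from the Monge–Ampère equation. The operator in Appendix B appears in his work and in Klartag's work on moment measures [17]. Chen and Klartag [18] symmetrize the third-derivative tensor and close a similar estimate to prove the sharp thin-shell inequality, and our calculation is a close relative of theirs. To our knowledge, the anisotropic Hermite bound and the scaling law for convex classes are new.

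## 8. Conclusion

For every polynomial decay of the principal component spectrum, we determined the worst-case robust learning curve up to constant factors. It is a power of $\ln n$ even for convex, linearly separable classes. Convexity improves the exponent by exactly two, and training on generated data realizes this gain.

The result has limits. It is a minimax statement with large constants, so it does not predict accuracies on CIFAR-10 or the shape of the curves measured in [1]. It requires slack in the radius. For nearly flat spectra Theorem 4 still applies, but we have not shown that the logarithm in the costs (2) is necessary. It also remains open whether an efficient method, such as a diffusion model followed by a 1-Lipschitz network, attains the same law.

---

# Supplementary Material

## A. Proof of Lemma 1

Fix $\kappa>32$ with $e^{-\kappa}+e^{-\kappa/110}<\eta$. All $o(1)$ terms refer to $n\to\infty$ and are uniform in the sample points. Let $t=\sqrt{12\ln n}$, and let $b$ be the smallest square with $b\ge6\kappa t^2$. Let $G$ be the group of the $b$ cyclic shifts. We write $\gamma_b$ for the standard Gaussian measure on $\mathbb R^b$, and $\varphi$ and $\bar\Phi$ for the one-dimensional Gaussian density and tail function.

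**The construction.** For $x\in B$, define
$$A_0(x)=\{v\in\mathbb R^b:\langle v,x\rangle>t\},\qquad A(x)=\bigcup_{g\in G}A_0(gx).$$
Let $\Lambda=\frac{\kappa}{b\bar\Phi(t)}\gamma_b$, so that $\Lambda(A(x))\le\kappa$. Let $\Pi$ be a Poisson process with intensity $\Lambda$, and set
$$K=\{x\in B:\langle v,gx\rangle\le t\text{ for all }v\in\Pi,\ g\in G\}.$$
Since $\Pi$ is finite, $K$ is a shift-invariant convex body. A point $x\in B$ lies in $K$ exactly when $\Pi\cap A(x)=\emptyset$.

Draw $x_1,\dots,x_{n+1}$ uniformly from $B$, independently of each other and of $\Pi$. Then *condition on the event that all of them lie in $K$*. The body in the lemma is $K$ under this conditional law. It has three properties:

- Given $K$, the points are independent and uniform on $K$.
- The points have joint density proportional to $\exp(-\Lambda(\bigcup_iA(x_i)))$.
- Given the points, $\Pi$ is a Poisson process with intensity $\Lambda$ restricted to the complement of $\bigcup_iA(x_i)$.

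Let $\nu$ have density proportional to $e^{-\Lambda(A(x))}$ on $B$. Its density with respect to the uniform distribution is at most $e^\kappa$.

**Generic points.** Suppose that $x,x'\in B$ satisfy $\langle x,x'\rangle\le\frac12$. Then $\|x+x'\|^2\le3$, so
$$\gamma_b(A_0(x)\cap A_0(x'))\le\bar\Phi(2t/\sqrt3)\le e^{-t^2/6}\bar\Phi(t).$$
The last step uses that $e^{s^2/2}\bar\Phi(s)$ is decreasing. Hence
$$\Lambda(A_0(x)\cap A_0(x'))\le\frac{\kappa}{bn^2}.\tag{3}$$

Given at most $n+1$ points $x_i\in B$, call $x\in B$ *generic* if:

- (a) $\langle x,gx_i\rangle\le\frac12$ for all $i$ and all $g\in G$;
- (b) $\langle x,gx\rangle\le\frac12$ for all $g\in G$ other than the identity;
- (c) $\|x\|\ge(1+t^{-2})^{-1}$.

Let $x$ be uniform on $B$. By the standard bound on spherical caps, (a) fails with probability at most $(n+1)be^{-b/8}=o(1)$. For (b), the function $\theta\mapsto\langle\theta,g\theta\rangle$ is 2-Lipschitz on the sphere and has mean $\operatorname{tr}(g)/b=0$. By Lévy's inequality, (b) fails with probability at most $Cbe^{-cb}=o(1)$. Finally, (c) fails with probability $(1+t^{-2})^{-b}\le e^{-b/(2t^2)}\le e^{-3\kappa}$. Therefore
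$$\nu(x\text{ is not generic})\le e^{-2\kappa}+o(1).\tag{4}$$

Let $\Delta(x)=\Lambda(A(x)\cap\bigcup_iA(x_i))$. We always have $0\le\Delta\le\kappa$. For generic $x$, (3) gives $\Delta(x)\le(n+1)b\kappa/n^2=o(1)$.

**Proof of (i).** Given $x_1,\dots,x_n$, the point $x_{n+1}$ has density $e^{\Delta}/N$ with respect to $\nu$, where $N=\int e^\Delta d\nu$. By (4), $N\le1+e^{-\kappa}+o(1)$. The density is at least $1/N$ everywhere, so the total variation distance is at most $1-1/N\le e^{-\kappa}+o(1)$.

**Proof of (ii).** Condition on $x_1,\dots,x_{n+1}$, and let $x$ be generic with respect to them. With $\theta=x/\|x\|$, define
$$S(x)=\Big\{v:\ t+\tfrac2t\le\langle v,\theta\rangle\le t+\tfrac3t,\ \ \|v-\langle v,\theta\rangle\theta\|^2\le2b\Big\}.$$
By (c), every $v\in S(x)$ has $\langle v,x\rangle\ge t+\frac1{2t}$. In particular $S(x)\subseteq A_0(x)$. Also $\|v\|^2\le3b$.

The two conditions defining $S(x)$ are independent under $\gamma_b$, and the second has probability at least $\frac12$ by Markov's inequality. For large $n$,
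$$\gamma_b(S(x))\ge\frac{\varphi(t+3/t)}{2t}\ge\frac{e^{-4}}2\cdot\frac{\varphi(t)}t\ge\frac{\bar\Phi(t)}{110}.$$
The same statements hold for every shift $gx$. By (b), (3) and inclusion–exclusion, the part of $\bigcup_gS(gx)$ outside $\bigcup_iA(x_i)$ has $\Lambda$-measure at least
$$\frac{\kappa}{110}-\frac{b\kappa}{n^2}-\Delta(x)=\frac\kappa{110}-o(1).$$

So, except with probability $e^{-\kappa/110}+o(1)$, the process $\Pi$ contains some $v\in S(gx)$. All points $x'\in K$ satisfy $\langle v,x'\rangle\le t$. Using $t^2\le b/(6\kappa)$, we get
$$\operatorname{dist}(x,K)=\operatorname{dist}(gx,K)\ge\frac1{2t\sqrt{3b}}\ge\frac{\sqrt{\kappa/2}}b>\frac4b .$$
Together with (4), this proves (ii). ∎

## B. Proof of Theorem 3

Let $W=\operatorname{diag}(w_1,\dots,w_q)$ and $\gamma=\mathcal N(0,W^{-1})$. Until the last step, we assume that $X$ has a density $e^{-\Psi}$ on $\mathbb R^q$, where $\Psi$ is smooth and $\nabla^2\Psi$ lies between two positive multiples of the identity.

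We use three standard results.

- By Brenier's theorem, there is a convex $\phi$ such that $\nabla\phi$ maps $\gamma$ to the law of $X$.
- For smooth positive densities on $\mathbb R^q$, this map is a smooth diffeomorphism [20].
- Caffarelli's theorem [19] says that the Brenier map from $e^{-\Psi_0}$ to $e^{-\Psi_1}$ is $\sqrt{a_0/a_1}$-Lipschitz if $\nabla^2\Psi_0\preceq a_0I$ and $\nabla^2\Psi_1\succeq a_1I\succ0$.

Applying the last result in both directions shows that $H=\nabla^2\phi$ and $H^{-1}$ are bounded. These bounds only justify an integration by parts and do not enter the final estimate. We write $|\nabla^3\phi|^2=\sum_{i,j,l}\phi_{ijl}^2$, where subscripts denote partial derivatives.

**A pointwise inequality.** The change of variables formula reads
$$\ln\det H(z)=\Psi(\nabla\phi(z))-\tfrac12z^\top Wz+\text{const}.\tag{5}$$
Define the operator
$$Lf=\operatorname{tr}(H^{-1}\nabla^2f)-\langle\nabla\Psi(\nabla\phi),\nabla f\rangle .$$
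By the symmetry of $\phi_{ijl}$ and one differentiation of (5),
$$\sum_i\partial_i(H^{-1})_{ij}=-(H^{-1}\nabla\ln\det H)_j=-\Psi_j(\nabla\phi)+(H^{-1}Wz)_j .$$
The logarithm of the density of $\gamma$ has gradient $-Wz$. It follows that for smooth $f$ and smooth, compactly supported $\zeta$,
$$\int\zeta\,Lf\,d\gamma=-\int\langle H^{-1}\nabla\zeta,\nabla f\rangle\,d\gamma.\tag{6}$$

Differentiating (5) twice gives, with $L$ acting entrywise,
$$LH=Q+H\,\nabla^2\Psi(\nabla\phi)\,H-W,\qquad Q_{ij}=\operatorname{tr}(H^{-1}\partial_iH\,H^{-1}\partial_jH).$$

Let $F=\frac13\operatorname{tr}H^3$. At a fixed point, choose an orthonormal basis in which $H$ is diagonal, with entries $h_i>0$. The product rule gives
$$LF=\operatorname{tr}(H^2LH)+\sum_{i,j,l}\frac{h_i+h_j}{h_l}\phi_{ijl}^2 .$$
Since $\Psi$ is convex, $\operatorname{tr}(H^4\nabla^2\Psi)\ge0$. Hence
$$LF\ge\sum_{i,j,l}\Big(\frac{h_i^2}{h_jh_l}+\frac{h_i}{h_l}+\frac{h_j}{h_l}\Big)\phi_{ijl}^2-\operatorname{tr}(WH^2).$$
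The tensor $\phi_{ijl}$ is symmetric, so we may average each of the three ratios over the permutations of $(i,j,l)$. By the AM–GM inequality, each average is at least $1$. We obtain
$$LF\ge3|\nabla^3\phi|^2-\operatorname{tr}(WH^2),\tag{7}$$
and this statement does not depend on the basis.

**Integrating.** Choose smooth, compactly supported cutoffs $0\le\chi_r\uparrow1$ with $\|\nabla\chi_r\|\le1/r$. Put $J_r=\int\chi_r^2|\nabla^3\phi|^2d\gamma$. Since $H$ and $H^{-1}$ are bounded, $\|H^{-1}\nabla F\|\le C'|\nabla^3\phi|$ for some finite $C'$. Applying (6) with $\zeta=\chi_r^2$, together with (7) and Cauchy–Schwarz, gives
$$3J_r\le\int\operatorname{tr}(WH^2)\,d\gamma+\frac{2C'}r\sqrt{J_r}.$$
So $J_r$ stays bounded as $r\to\infty$, and in the limit
$$3\int|\nabla^3\phi|^2d\gamma\le\int\operatorname{tr}(WH^2)\,d\gamma<\infty.\tag{8}$$

**Hermite expansion.** Write $\phi=\sum_\beta c_\beta\,\mathrm{He}_\beta$ in the orthonormal Hermite basis of $L^2(\gamma)$. This basis satisfies $\partial_i\mathrm{He}_\beta=\sqrt{w_i\beta_i}\,\mathrm{He}_{\beta-e_i}$. All derivatives of $\phi$ up to order three are in $L^2(\gamma)$, so we may differentiate term by term.

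Let $p_j=p_j(\beta)=\sum_i\beta_iw_i^j$. These are the power sums of the list in which $w_i$ appears $\beta_i$ times. Parseval's identity gives
$$\begin{aligned}
\sum_iw_i^2\,\mathbb EX_i^2=\int\|W\nabla\phi\|^2d\gamma&=\sum_\beta c_\beta^2\,p_3,\\
\int\operatorname{tr}(WH^2)\,d\gamma&=\sum_\beta c_\beta^2\,(p_1p_2-p_3),\\
\int|\nabla^3\phi|^2d\gamma&=\sum_\beta c_\beta^2\,(p_1^3-3p_1p_2+2p_3).
\end{aligned}$$
The last two brackets are the sums of $u^2u'$ and of $uu'u''$ over ordered pairs and triples of entries at distinct positions of the list.

All three series are finite. Therefore so are
$$A=\sum_\beta c_\beta^2p_1^3,\qquad M=\sum_\beta c_\beta^2p_1p_2,\qquad D=\sum_\beta c_\beta^2p_3.$$
Inequality (8) says that $3A-10M+7D\le0$. Cauchy–Schwarz gives $p_2^2\le p_1p_3$, and a second application gives $M\le\sqrt{AD}$. Thus
$$(3\sqrt A-7\sqrt D)(\sqrt A-\sqrt D)=3A-10\sqrt{AD}+7D\le0,$$
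which implies $A\le\frac{49}9D$.

**Truncating.** Let $\tilde\phi=\sum_{p_1(\beta)\le k}c_\beta\mathrm{He}_\beta$ and $P(z)=\nabla\tilde\phi(W^{-1/2}z)$. The index set $\{p_1\le k\}$ is closed under decreasing entries of $\beta$, so $P\in\mathcal P(w,k)$. We have $\|P\|^2\le\sum_\beta c_\beta^2p_1=\mathbb E\|X\|^2$. With the coupling $X=\nabla\phi(W^{-1/2}Z)$,
$$\mathbb E\|X-P(Z)\|^2=\sum_{p_1(\beta)>k}c_\beta^2\,p_1\le\frac A{k^2}\le\frac{49D}{9k^2}.$$

**General log-concave distributions.** Let $\mu$ be the law of $X$. For $\sigma>0$, let $\mu_\sigma$ have density proportional to $e^{-\sigma\|x\|^2/2}$ times the density of $\mu*\mathcal N(0,\sigma I)$.

The convolution is log-concave by Prékopa's theorem. The Hessian of its negative logarithm is $\sigma^{-1}I$ minus a positive semidefinite matrix. So the potential of $\mu_\sigma$ is smooth, with Hessian between $\sigma I$ and $(\sigma+\sigma^{-1})I$, and the argument above provides a map $P_\sigma$.

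As $\sigma\to0$, the measures $\mu_\sigma$ converge to $\mu$ weakly and in second moments, hence in the quadratic Wasserstein distance. The maps $P_\sigma$ are bounded in the finite-dimensional space $\mathcal P(w,k)$, so a subsequence converges to some $P$. Both the norm bound and the bound on the Wasserstein distance pass to the limit, and an optimal coupling attains this distance. ∎

## C. Proof of Theorem 4

Let $\rho=\tau/6$ and $q=\lfloor n^{1/8}\rfloor$, and note that $q\ge k$. Two problems are *$(a,\eta)$-close* if they can be coupled so that, except with probability $\eta$, the labels agree and the inputs are within distance $a$. Both parameters add when couplings are composed. If $\mathcal D'$ and $\mathcal D''$ are $(a,\eta)$-close, then for every 1-Lipschitz $g$ and every $r$,
$$\mathcal D''\{yg(x)\ge r-a\}\ge\mathcal D'\{yg(x)\ge r\}-\eta.\tag{9}$$

**Removing the input dimension.** Let $E$ be the span of the first $q$ training inputs, and let $\eta_1=\mathcal D\{\operatorname{dist}(x,E)>\rho\}$. We bound $\mathbb E\eta_1$ by a standard leave-one-out argument with ridge leverage scores.

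Take $q+1$ independent inputs $x_j$. Let $\Sigma=\sum_jx_jx_j^\top$ have eigenvalues $\sigma_1\ge\sigma_2\ge\dots$, and let
$$a_j=x_j^\top(\Sigma-x_jx_j^\top+\rho^2I)^{-1}x_j.$$
If $x_j$ is farther than $\rho$ from the span of the other inputs, then $a_j\ge1$. By the Sherman–Morrison formula, for every $s$,
$$\sum_j\frac{a_j}{1+a_j}=\operatorname{tr}\big(\Sigma(\Sigma+\rho^2I)^{-1}\big)\le s+\rho^{-2}\sum_{i>s}\sigma_i .$$
The last sum is at most the total squared distance of the $x_j$ from the span of the first $s$ principal directions of $\mathcal D$. That distance has expectation $(q+1)V_s$. By exchangeability,
$$\mathbb E\eta_1\le\frac{2s}{q+1}+\frac{2V_s}{\rho^2}.$$
Choose $s=\lfloor n^{1/16}\rfloor$. For $i>s$ we have $i\ge e^{2k}$, so $w_i\ge2(2k-\ln k)\ge k$. Hence $V_s\le U/k^2$, and
$$\mathbb E\eta_1\le2n^{-1/16}+\frac{2U}{k^2\rho^2}.\tag{10}$$

From now on we condition on the first $q$ examples. Let $\pi x\in\mathbb R^q$ be the coordinates of the projection of $x$ onto $E$ in the Gram–Schmidt basis of these inputs, padded with zeros if needed. Let $\mathcal D_1$ be the law of $(\pi x,y)$. By interlacing, its eigenvalues are at most the $\lambda_i$. Linear images of log-concave distributions are log-concave, so $\mathcal D_1$ inherits the convex pieces of $\mathcal D$.

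If $g$ is 1-Lipschitz on $\mathbb R^d$, then $g\circ\pi^\top$ is 1-Lipschitz on $\mathbb R^q$, and $|g(\pi^\top\pi x)-g(x)|\le\operatorname{dist}(x,E)$. By (1),
$$\sup_{h\ \text{1-Lipschitz}}\mathcal D_1\{yh(x)\ge\epsilon+5\rho\}\ge\operatorname{RA}^*_{\epsilon+\tau}-\eta_1.\tag{11}$$

**Counting parameters.** Let $\mathcal P=\mathcal P(w,k)$ on $\mathbb R^q$. The number of allowed monomials is at most
$$\sum_\beta e^{k-\sum_iw_i\beta_i}=e^k\prod_{i\le q}(1-e^{-w_i})^{-1}.$$
For $i\le k$ we have $1-e^{-w_i}\ge w_i/e=e^{-\sqrt{k/i}}$, and $\sum_{i\le k}\sqrt{k/i}\le2k$. For $i>k$ we have $-\ln(1-e^{-w_i})\le2e^{-w_i}\le(k/i)^2$, and $\sum_{i>k}(k/i)^2\le k$. So there are at most $e^{4k}\le n^{1/8}$ monomials, and $\dim\mathcal P\le n^{1/4}$.

**Approximating by a generated problem.** A *generated problem* is a mixture of at most $\sqrt n$ terms $(P_j(Z),y_j)$ with $P_j\in\mathcal P$ and weights $\xi_j$. We claim that $\mathcal D_1$ is $(\rho,\eta_2)$-close to a generated problem with $\sum_j\xi_j\|P_j\|^2\le1$, where
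$$\eta_2=\frac{6U}{k^2\rho^2}\ \text{ for at most $\sqrt n$ convex pieces},\qquad \eta_2=\frac{8U}{\rho^2}\ \text{ in general}.\tag{12}$$
The space $\mathcal P$ is invariant under rotations of the output. So we may work in the principal basis of $\mathcal D_1$, where $\sum_iw_i^2\,\mathbb Ex_i^2\le U$.

For convex pieces, apply Theorem 3 to each piece and average over the pieces. The mean squared displacement is at most $6U/k^2$, and Markov's inequality gives the claim.

In general, put $r=\rho/\sqrt8$. The ellipsoid $\{\sum_iw_i^2x_i^2\le r^2\}$ has probability at least $1-8U/\rho^2$. On it, the coordinates $i>k$ have total norm at most $r$, because $w_i\ge1$ there.

Its projection onto the first $k$ coordinates has semi-axes $r/w_i\ge r$. By comparing volumes, this projection has an $r$-net of size at most $\prod_{i\le k}(3/w_i)\le e^{3k}$. So the ellipsoid can be partitioned into at most $e^{3k}$ cells, each inside a ball of radius $\sqrt2r=\rho/2$.

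Add the complement of the ellipsoid as one more cell, and replace each input by its conditional mean given its cell and label. This moves points of the ellipsoid by at most $\rho$ and does not increase the second moment. The result has at most $2(e^{3k}+1)\le\sqrt n$ atoms. Constant maps belong to $\mathcal P$, so this proves the claim.

**A finite list of candidates.** Fix a $(\rho/n)$-net of the ball of radius $\sqrt n$ in $\mathcal P$, of size at most $(1+2n^{3/2}/\rho)^{\dim\mathcal P}$. Let $\mathcal N$ be the set of generated problems whose maps lie in this net and whose weights are multiples of $1/n$. This set does not depend on $\mathcal D$, and
$$\ln|\mathcal N|\le\sqrt n\Big(\ln(2n+2)+n^{1/4}\ln(1+2n^{3/2}/\rho)\Big)\le Cn^{3/4}\ln n\,\ln(2+1/\tau).\tag{13}$$

In the generated problem of (12), round all weights down to multiples of $1/n$, and give the leftover mass to a surviving term. This affects mass at most $n^{-1/2}$. Every surviving term had $\xi_j\ge1/n$, so $\|P_j\|\le\sqrt n$. Replacing $P_j$ by the nearest net point moves its output by more than $\rho$ with probability at most $n^{-2}$. Hence $\mathcal D_1$ is $(2\rho,\ \eta_2+2n^{-1/2})$-close to some $\mathcal G^*\in\mathcal N$.

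**Training and selecting.** For each $\mathcal G\in\mathcal N$, fix a 1-Lipschitz function $h_{\mathcal G}$ that maximizes $\mathcal G\{yh(x)\ge\epsilon+3\rho\}$ up to $1/n$. Start from (11) and apply (9) twice, first from $\mathcal D_1$ to $\mathcal G^*$ and then back. This gives
$$\operatorname{CRA}_\epsilon(h_{\mathcal G^*}\circ\pi)\ge\mathcal D_1\{yh_{\mathcal G^*}(x)\ge\epsilon+\rho\}\ge\operatorname{RA}^*_{\epsilon+\tau}-\eta_1-2\eta_2-5n^{-1/2}.$$

The learner returns the score $h_{\mathcal G}\circ\pi$ with the highest certified accuracy on the remaining $n-q\ge n/2$ examples. These examples are independent of $\pi$. By Hoeffding's maximal inequality, the selection loses at most $C\sqrt{\ln(2|\mathcal N|)/n}$ in expectation. By (13), this is at most $Cn^{-1/16}\sqrt{\ln(2+1/\tau)}$. Averaging over the first $q$ examples and inserting (10) and (12) proves both bounds.

Finally, $\pi x$ is determined by the inner products among $x$ and the first $q$ inputs. The learner sees the inputs only through $\pi$, so it is rotation-equivariant. ∎
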